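# Universality of the after-images induced by a localized funnel stimulus in Amari-type neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamekue, Prandi and Chitour model an experiment of Billock and Tsou by an Amari-type neural field driven by a funnel pattern on half of the cortical plane. They study how the zero set of the stationary output depends on the response function. We show that, for general monotone response functions, symmetry is the only restriction on the patterns that can appear in a strip of finite width.

Fix the stimulus, a difference-of-Gaussians kernel and any positive coupling below the contraction threshold. Take any smooth picture on such a strip that has the symmetries of the stimulus. A locally uniformly small change of the response function makes the output reproduce this picture somewhere in the unstimulated region, with any prescribed accuracy and up to a positive exponential factor. The new response function can be bounded, real-analytic and strictly increasing. It can be odd if the original one is odd and the picture is antiperiodic. In particular, the assertion that odd response functions preserve the zeros of the funnel pattern fails in the unstimulated region, at every such coupling.

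The pictures are faint and remote, and some distance is unavoidable: whatever the response function, $N$ illusory rings extend to a distance at least of order $\sqrt N$ from the stimulus.

**MSC codes.** 92C20, 35B36, 45G10, 45K05, 41A30.

## 1. Introduction

Neural field equations relate the geometry of a visual percept to the interactions between neurons of the primary visual cortex (V1). Ermentrout and Cowan [7], and later Bressloff *et al.* [5], obtained geometric hallucinations as patterns bifurcating from rest. Under the retino-cortical map $re^{i\vartheta}\mapsto(\log r,\vartheta)$, a funnel (a fan) becomes a pattern of horizontal stripes, and a tunnel (concentric rings) becomes a pattern of vertical stripes.

For illusions caused by a stimulus, Nicks *et al.* [11] found an orthogonal response near the Turing threshold. Tamekue, Prandi and Chitour [13, 14, 15] work at weaker coupling, where each input has a unique stationary output, and read the after-image from the sign of this output. Their approach has been extended to flickering inputs by Bolelli and Prandi [4], and to the synthesis of inputs by Tamekue and Ching [12].

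### 1.1. The experiment and the known restrictions on its model

Billock and Tsou [2] observed that a funnel confined to the centre of the visual field evokes rings in a flickering surround. The static model of [15] is

$$\partial_ta=-a+\mu\,\omega*f(a)+I,\qquad I(x_1,x_2)=\cos(2\pi\lambda x_2)H(\theta-x_1). \tag{NF}$$

Here $\omega$ is a difference of Gaussians, $H$ is the Heaviside function, and the response function $f$ is non-decreasing with maximal slope $\alpha$. The coupling satisfies $\mu<\mu_0:=(\alpha\|\omega\|_1)^{-1}$.

The stationary output $a_f$ is even and periodic in $x_2$, and it is antiperiodic when $f$ is odd [15, Proposition 3.7]. If $f$ is linear on the range of the activity, the variables separate and the zero set is a grid [15, Theorems 4.1 and 4.6]. For every odd $f$ and $\mu<\mu_0/2$, [15, Proposition 3.8] asserts that $a_f(x_1,\cdot)$ has the same zeros as the cosine for almost every $x_1$. Remark 3.9 there suggests the same for all $\mu<\mu_0$. The paper ends by asking for a systematic way to describe the zero set of the output.

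### 1.2. Presentation of the results and strategy of proof

We determine which restrictions of this kind hold for general response functions. The kernel, the stimulus and $\mu\in(0,\mu_0)$ are arbitrary and fixed.

Let $\Phi$ be a smooth function on $[0,\ell]\times\mathbb R$ that is even and $1/\lambda$-periodic in its second variable. Theorem 4.1 states that the non-decreasing $\alpha$-Lipschitz functions $f$ with $f(0)=0$ for which

$$\big\|Ke^{\rho t}a_f(\theta+X+t,x_2)-\Phi(t,x_2)\big\|_{C^j([0,\ell]\times\mathbb R)}<\varepsilon\quad\text{for some }K,\rho,X>0 \tag{1.1}$$

form an open and dense set for locally uniform convergence. The same holds among odd functions if $\Phi$ is antiperiodic. The factor $Ke^{\rho t}$ does not affect the black-and-white image. Thus a monotone function of one variable can draw any symmetric picture of two variables, and the symmetries of [15, Proposition 3.7] are the only constraints on the pictures.

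It follows that a Baire-generic $f$ in this class shows all pictures in a single after-image (Corollary 4.8). It also follows that [15, Proposition 3.8] fails in the unstimulated region (Corollary 4.9). In the other direction, Theorem 5.1 shows that at most $C(1+X)^2$ rings fit within distance $X$ of the stimulus, with $C$ independent of $f$. Hence the shift $X$ in (1.1) cannot be kept bounded.

The construction uses response functions that vanish near $0$. Distant neurons are then silent, and their potential is a Gaussian tail. A tiny step added to $f$ inside this dead zone activates the neurons whose potential exceeds the threshold of the step, and their own tail takes over further out. Successive families of steps therefore act like the layers of a feed-forward network. We show that finitely many layers produce an arbitrary symmetric profile on one vertical line. The distribution of the values of that profile then encodes the whole picture.

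The closest results we know come from other fields. Birkhoff [3] constructed an entire function with dense translates. Maiorov and Pinkus [10] stored a dense family of functions in an analytic increasing activation function, and retrieved them by choosing the weights of a network. Enciso and Peralta-Salas [6] prescribed nodal sets of eigenfunctions by choosing the metric. In (NF) the weights are fixed, and the free function does not depend on position.

Section 2 gives the assumptions, and Section 3 collects preliminary results. Section 4 contains the construction and Section 5 the lower bound. Section 6 discusses the scope of the results. Appendix A proves the technical proposition that starts the construction.

### 1.3. General notations

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $s_\pm=\max(\pm s,0)$ and $s^{[k]}=|s|^k\operatorname{sgn}s$. For a function $u$ that is even in $y\in\mathbb T$, its first harmonic is $\langle u\rangle=\pi^{-1}\int_{\mathbb T}u\cos y\,dy$. The sum of its harmonics of order at least two is $u^\perp$.

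The space $\mathcal O$ consists of the continuous even functions on $\mathbb T$ with $\phi(y+\pi)=-\phi(y)$. Functions with these symmetries are determined by their values on $J=[0,\pi/2)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Assumptions on the parameters and description of pictures

### 2.1. Assumptions on the parameters

Throughout, $\kappa,\lambda,\alpha>0$, $\theta\in\mathbb R$, $0<\sigma_1<\sigma_2$, and

$$\omega(x)=\frac{e^{-|x|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-\kappa\frac{e^{-|x|^2/2\sigma_2^2}}{2\pi\sigma_2^2},\qquad 0<\mu<\mu_0=\frac1{\alpha\|\omega\|_1}.$$

Let $\mathcal F_\alpha$ be the set of non-decreasing $\alpha$-Lipschitz functions on $\mathbb R$ that vanish at $0$, and let $\mathcal F_\alpha^{\rm odd}$ be the subset of odd functions. Both are compact metrizable spaces for locally uniform convergence.

Definition 1 of [15] also requires $f'(0)=\alpha$. We call $f\in\mathcal F_\alpha$ *regular* if it satisfies this condition and is bounded, real-analytic and strictly increasing.

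### 2.2. Pictures

**Definition 1.** A *picture* is a smooth function $\Phi:[0,\ell]\times\mathbb R\to\mathbb R$, with $\ell>0$, that is even and $1/\lambda$-periodic in $x_2$. It is *antiperiodic* if $\Phi(t,x_2+1/(2\lambda))=-\Phi(t,x_2)$. A function $f\in\mathcal F_\alpha$ *displays $\Phi$ with accuracy $(j,\varepsilon)$* if (1.1) holds.

### 2.3. Normalization

In all proofs we use the variables $x=(x_1-\theta)/\sigma_2$ and $y=2\pi\lambda x_2\in\mathbb T$, and we replace $f$ by $f/\alpha\in\mathcal F:=\mathcal F_1$. Put $\sigma=\sigma_1/\sigma_2<1$ and $\tau=(2\pi\lambda\sigma_2)^2$. Let $\Gamma_v$ be the centred Gaussian density of variance $v$, and $p_v$ its $2\pi$-periodization. The stationary equation becomes

$$a=I+WF,\qquad F=f(a),\qquad I=H(-x)\cos y, \tag{SS}$$

where $W$ is convolution on $\mathbb R\times\mathbb T$ with

$$w(x,y)=\mu\alpha\big[\Gamma_{\sigma^2}(x)p_{\sigma^2\tau}(y)-\kappa\Gamma_1(x)p_\tau(y)\big].$$

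With $c_0=\mu\alpha\kappa/\sqrt{2\pi}$, we have

$$|w(x,y)|\le Ce^{-x^2/2},\qquad e^{x^2/2}w(x,y)\to-c_0p_\tau(y)\ \text{ uniformly as }x\to\infty. \tag{2.1}$$

Since $\mu<\mu_0$, we can fix $\gamma>0$ with $q:=\iint|w|e^{\gamma|x|}<1$. Also, $\langle WF\rangle=w_1*\langle F\rangle$, where

$$w_1=\mu\alpha\big(e^{-\sigma^2\tau/2}\Gamma_{\sigma^2}-\kappa e^{-\tau/2}\Gamma_1\big).$$

Finally, for functions on $\mathbb T$ and $k>0$, set

$$G\phi=p_\tau*\phi,\qquad T_k\phi=-G\big(\phi^{[k]}\big).$$

The operator $G$ multiplies $\cos ny$ by $e^{-n^2\tau/2}$. It is injective, and its range consists of real-analytic functions. Each $T_k$ preserves $\mathcal O$ and is continuous from $C(\mathbb T)$ to every $C^j(\mathbb T)$.

## 3. Preliminary results on the Amari-type equation

The first lemma is the usual contraction argument; compare [15, Section 3].

**Lemma 3.1.** *For $f\in\mathcal F$, equation (SS) has a unique bounded solution $a_f$. It is even in $y$ and satisfies $|a_f|\le(1-q)^{-1}\min(1,e^{-\gamma x})$. For $f,g\in\mathcal F$,*

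$$\|a_f-a_g\|_\infty+\|f(a_f)-g(a_g)\|_\infty\le C\sup_{|s|\le1/(1-q)}|f(s)-g(s)|.$$

*Proof.* The map $a\mapsto I+Wf(a)$ is a $q$-contraction of $L^\infty$. It preserves the closed set of even functions that satisfy the stated bound. Subtracting the two equations gives the last estimate. ∎

For bounded $F$, define

$$\mathcal M_F(x)=\iint e^{-(x-x')^2/2}|F(x',y')|\,dx'dy'.$$

**Lemma 3.2.** *The function $WF$ extends to an entire function of $(x,y)$, and*

$$|WF(x,y)|\le Ce^{(\operatorname{Im}x)^2/2\sigma^2}\mathcal M_F(\operatorname{Re}x)\qquad\text{for }|\operatorname{Im}y|\le1.$$

*If $F=0$ on $\{x\ge R\}$, then $e^{(x-R)^2/2}\mathcal M_F(x)$ is non-increasing.*

*Proof.* The first assertion follows from the formula for $w$. For the second, $(x-R)^2-(x-x')^2$ is non-increasing in $x$ when $x'\le R$. ∎

Put $\mathbf s=\operatorname{sgn}\cos$. For $\eta\in J$, let $\Sigma_\eta$ be the even antiperiodic function equal to $-1$ on $[0,\eta)$ and to $1$ on $(\eta,\pi/2)$.

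**Lemma 3.3.**

1. *The ratio $G^3\mathbf s/G^2\mathbf s$ is positive and strictly decreasing on $J$.*
2. *There is $\eta^*\in(0,\pi/2)$ with the following property. For every $y\in(\eta^*,\pi/2)$, some $\Xi(y)\in(0,\eta^*)$ satisfies $\operatorname{sgn}G\Sigma_{\Xi(y)}=\Sigma_y$ almost everywhere.*

*Proof.* We use the total positivity of the heat kernel, in the determinant form of [8]. Let $h_1,h_2$ be bounded, even and antiperiodic, with $h_1>0$ on $J$. Suppose that $h_2/h_1$ is non-increasing and not almost everywhere constant on $J$. The heat evolutions $H_i$ of $h_i$ vanish at $\pm\pi/2$, so $H_1>0$ on $J$.

The function $H_2(y)H_1(y')-H_1(y)H_2(y')$ solves the heat equation on the triangle $|y|<y'<\pi/2$. It vanishes on the boundary, and its initial datum is non-negative and non-zero. It is therefore positive at positive times. Hence $Gh_2/Gh_1$ is strictly decreasing on $J$.

The derivative $(G\mathbf s)'$ is the Dirichlet heat evolution of $-2\delta_{\pi/2}$ on $(0,\pi)$. Thus $G\mathbf s/\mathbf s$ is strictly decreasing on $J$, and two applications of the preceding fact prove (1).

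As $\eta\to\pi/2$, the function $G(\Sigma_\eta+\mathbf s)$ tends to zero in $C^1$, and it vanishes at $\pi/2$. Since $G\mathbf s\ge G\cos=e^{-\tau/2}\cos$ on $J$, some $\eta^*$ satisfies $G\Sigma_{\eta^*}<0$ on $J$. On the other hand, $G\Sigma_0=G\mathbf s>0$ on $J$. By continuity, $G\Sigma_\eta(y)=0$ for some $\eta=\Xi(y)\in(0,\eta^*)$. The ratio $G\Sigma_\eta/G\mathbf s$ is strictly increasing on $J$, which proves (2). ∎

The next lemma lets one profile encode several. Its proof is the standard construction of a Young measure by rapid oscillation.

**Lemma 3.4.** *Let $j\in\mathbb N$.*

1. *For distinct $k_1,\dots,k_N>0$, the lists $(T_{k_1}\phi,\dots,T_{k_N}\phi)$ with $\phi\in\mathcal O$ are $C^j$-dense in $(\mathcal O\cap C^\infty)^N$.*
2. *Let $k>0$, and let $\nu\ge0$ be even and continuous. Then $G\nu$ is a $C^j$-limit of functions $G(\phi_+^k)$ with $\phi\in\mathcal O$.*

*Proof.* The operator $G$ turns weak-$*$ convergence of sequences in $L^\infty$ into $C^j$ convergence. By bounded pointwise approximation, it is enough to construct piecewise constant functions $\phi$ on $J$ and extend them by symmetry. Divide $J$ into $n$ equal cells.

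For (1), it suffices to approximate $(G\nu_i)_i$ with $\nu_i\in\mathcal O$, since trigonometric polynomials in $\mathcal O$ have this form. The Vandermonde matrix $(e^{lk_i})_{i,l=1}^N$ is invertible. For large $K$, we therefore find continuous functions $c_l$ with

$$\sum_lc_l(y)(Ke^l)^{k_i}=-\nu_i(y),\qquad\sum_l|c_l(y)|\le1.$$

In the cell with midpoint $y$, take disjoint intervals of relative lengths $|c_l(y)|$. Put $\phi=Ke^l\operatorname{sgn}c_l(y)$ on the $l$-th interval, and $\phi=0$ on the rest of the cell. Then $\phi^{[k_i]}\rightharpoonup-\nu_i$ as $n\to\infty$.

For (2), put $\phi=(2\nu(y))^{1/k}$ on one half of that cell and $\phi=-(2\nu(\pi-y))^{1/k}$ on the other half. Then $\phi_+^k\rightharpoonup\nu$ on $\mathbb T$. ∎

## 4. On the pictures displayed by the after-image

The main result is the following.

**Theorem 4.1.** *Under the assumptions of Section 2.1, let $\Phi$ be a picture, $j\in\mathbb N$ and $\varepsilon>0$.*

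1. *The functions that display $\Phi$ with accuracy $(j,\varepsilon)$ form an open and dense subset of $\mathcal F_\alpha$.*
2. *If $\Phi$ is antiperiodic, the odd ones among them form an open and dense subset of $\mathcal F_\alpha^{\rm odd}$.*

### 4.1. Stages and marks

We work with sequences along which a parameter $L$ tends to infinity. Their index is suppressed, and finitely many terms may always be discarded.

**Definition 2.** Fix $f_0\in\mathcal F$. A *stage* is a sequence $(f,\delta,R,L)$, with $f\in\mathcal F$ and $\delta,R,L>0$, such that

$$L\to\infty,\qquad f\to f_0\text{ uniformly},\qquad f=0\text{ on }[-\delta,\delta],\qquad\sup_{x\ge R}|a_f|=o(\delta).$$

Write $a=a_f$ and $F=f(a)$. A *position* is a sequence $X=R+\xi L+t$, with constant *depth* $\xi>0$ and constant *offset* $t\in\mathbb R$. Positions of equal depth are *adjacent*.

A position $X$ is a *mark*, with *rate* $r>0$ and *profile* $\phi\in C(\mathbb T)\setminus\{0\}$, if some sequence of *heights* $s>0$ satisfies

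$$\frac{a(X+u/L,y)}{s}\to e^{-ru}\phi(y)\ \text{ locally uniformly},\qquad\mathcal M_F(X)=O(s).$$

A profile can be multiplied by a positive constant by changing the heights. Replacing $L$ by $rL$ turns the rate $r$ into $1$.

Since $F=0$ on $\{x\ge R\}$, Lemma 3.2 gives, at every mark,

$$|a(X+v,y)|\le C\mathcal M_F(X+v)\le Cs\,e^{-v(X-R)-v^2/2}\qquad(v\ge0). \tag{4.1}$$

In particular, the heights of marks $X_1<X_2<\cdots$ satisfy $s_1=o(\delta)$ and $s_{i+1}=o(s_i)$.

The following proposition is proved in Appendix A.

**Proposition 4.2.** *Every neighbourhood of $f_*\in\mathcal F$ contains a function $f_0$, odd if $f_*$ is odd, with the following property. Some stage with $f=f_0$ has a mark of rate $1$ whose profile satisfies $\langle\phi\rangle\ne0$.*

### 4.2. Effect of small steps in the response function

We denote the depth, offset, height, rate and profile of a mark $X_i$ by $\xi_i,t_i,s_i,r_i,\phi_i$.

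**Lemma 4.3.** *Let $X_1<\dots<X_M$ be marks of a stage. Let $\epsilon_i\ge0$ be sequences with $0<\sum\epsilon_i=o(s_M)$, and put*

$$\tilde f=f+\sum_ig_i,\qquad g_i(s)=\min\{(s-s_i)_+,\epsilon_i\}-\min\{(-s-s_i)_+,\epsilon_i\}.$$

*Then $(\tilde f,s_M,X_M+1,L)$ is a stage. Write $\tilde a=a_{\tilde f}$, $\tilde F=\tilde f(\tilde a)$ and*

$$m_i(x)=\epsilon_iL^{-1}e^{-(x-X_i)^2/2}.$$

*For every sequence $Z$ with $(Z-X_i)/L\to d_i\in(0,\infty)$ for all $i$, we have, uniformly in $y$,*

$$(\tilde a-a)(Z,y)=\sum_im_i(Z)\Big(\frac{c_0}{d_i}T_{d_i/r_i}\phi_i(y)+o(1)\Big),\qquad\mathcal M_{\tilde F-F}(Z)=O\Big(\sum_im_i(Z)\Big). \tag{4.2}$$

*If only the first term of $g_i$ is kept, the same holds with $T_k\phi_i$ replaced by $-G((\phi_i)_+^k)$. If only the second is kept, it holds with $G((\phi_i)_-^k)$.*

*Proof.* Put $\epsilon=\sum\epsilon_i$. The derivatives $g_i'$ have disjoint supports inside $(-\delta,\delta)$, so $\tilde f\in\mathcal F$. Also, $\tilde f$ vanishes on $[-s_M,s_M]$. Lemma 3.1 gives $\|\tilde a-a\|_\infty=O(\epsilon)=o(s_M)$. Together with (4.1), this shows that we have a stage.

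Decompose

$$\tilde F-F=\big(f(\tilde a)-f(a)\big)+\sum_ig_i(\tilde a).$$

The first term is $O(\epsilon)$ and vanishes for $x\ge R$. Its contribution to each left-hand side in (4.2) is $O(\epsilon e^{-(Z-R)^2/2})$. This is $o(\sum m_i(Z))$, because $X_i-R\ge cL$.

For the $i$-th step, use the integration variable $x'=X_i+u/L$. The function $g_i(\tilde a)/\epsilon_i$ is bounded by $1$. By (4.1), it vanishes when $u$ exceeds a fixed constant. By the definition of a mark, it converges almost everywhere to

$$\operatorname{sgn}\phi_i(y')\;\mathbf 1\{e^{-r_iu}|\phi_i(y')|>1\}.$$

By (2.1), the rescaled kernel $e^{(Z-X_i)^2/2}w(Z-x',y-y')$ is bounded by $Ce^{u(Z-X_i)/L}$. It converges to $-c_0e^{d_iu}p_\tau(y-y')$, uniformly in $y$ and $y'$. Finally,

$$\int_{\mathbb R}e^{d_iu}\,\mathbf 1\{e^{-r_iu}|\phi_i|>1\}\,du=\frac{|\phi_i|^{d_i/r_i}}{d_i}.$$

Dominated convergence proves (4.2). The one-sided versions are proved in the same way. ∎

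Since $Z$ is arbitrary, (4.2) holds uniformly under bounded shifts of $Z$. Note also that

$$m_i(Z+u/L)/m_i(Z)\to e^{-d_iu}. \tag{4.3}$$

A position of depth $\zeta>\xi_M$ for the old stage is a position of depth $\zeta-\xi_M$ for the new one.

We use Lemma 4.3 in two ways. The first adds the contributions of several marks.

**Lemma 4.4 (combination).** *Let $X_1<\dots<X_M$ be adjacent marks of depth $\xi$. Let $d>0$, and let $b_i\ge0$ be constants, not all zero. Put $Z=R+(\xi+d)L$ and*

$$\Psi(t,y)=\sum_ib_ie^{tt_i}\,T_{d/r_i}\phi_i(y).$$

*There are a new stage and a sequence $K>0$ such that*

$$Ke^{dLt+t^2/2}\,\tilde a(Z+t,y)\to\Psi(t,y)\quad\text{in }C^\infty_{\rm loc}. \tag{4.4}$$

*Every $Z+t$ with $\Psi(t,\cdot)\not\equiv0$ is a mark of rate $d$ and profile $\Psi(t,\cdot)$. The one-sided replacements of Lemma 4.3 are allowed.*

*If $M=1$ and the full step is used, every position of the new stage is a mark. At depth $d'$, its rate is $d'$ and its profile is $T_{d'/r_1}\phi_1$.*

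*Proof.* Take

$$\epsilon_i=b_is_M\exp\big(-L^{3/2}+(Z-X_i)^2/2-d^2L^2/2\big)=b_is_Me^{-L^{3/2}+O(L)}.$$

Suppose that $(x-X_M)/L\to d'>0$. By (4.1),

$$\mathcal M_F(x)\le Cs_Me^{-(x-X_M)^2/2-cL^2}=o\Big(\sum m_i(x)\Big),$$

so the old field is negligible at $x$. Moreover, $m_i(Z+t)$ equals $b_ie^{tt_i}e^{-dLt-t^2/2}$ times a factor independent of $i$ and $t$. Hence (4.2) and (4.3) give the assertions about marks, and pointwise convergence in (4.4).

By Lemma 3.2 and (4.2), the left side of (4.4) extends holomorphically and is locally bounded for $|\operatorname{Im}t|,|\operatorname{Im}y|<1$. Vitali's theorem gives the convergence of all derivatives. ∎

The second use moves marks separately. It can move the first marks of a list beyond the last ones, while leaving the last ones intact.

**Lemma 4.5 (transfer).** *Let $X_1<\dots<X_N$ be marks and $1\le M\le N$. If $M<N$, assume $\xi_{M+1}>\xi_M$. Let $X_N<Z_1<\dots<Z_M$ be positions, where $Z_l$ has depth $\zeta_l$, and assume*

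$$\xi_1^2+\xi_M^2<2\xi_1\zeta_1. \tag{4.5}$$

*There is a new stage in which $X_{M+1},\dots,X_N$ remain marks with the same rates and profiles. In this stage, $Z_l$ is a mark of rate $d_l=\zeta_l-\xi_l$ in each of the following cases.*

1. *If $\xi_1,\dots,\xi_M$ are distinct, its profile is $T_{d_l/r_l}\phi_l$.*
2. *If the offsets of adjacent $Z_l$ are far enough apart, its profile is as close to $T_{d_l/r_l}\phi_l$ as we wish.*

*Proof.* Treat the old field as an additional source by putting

$$X_0=R,\qquad m_0(x)=s_Ne^{(X_N-R)^2/2-(x-R)^2/2}.$$

By (4.1), $\mathcal M_F=O(m_0)$ on $[X_N,\infty)$. Since $s_N=O(\mathcal M_F(X_N))$, Lemma 3.2 also gives

$$m_0(X_n)=O(\mathcal M_F(X_n))=O(s_n)\qquad(1\le n\le N). \tag{4.6}$$

Choose $Y_0$ adjacent to $Z_1$ with $X_N<Y_0<Z_1$. Put $Y_l=(Z_l+Z_{l+1})/2$ for $1\le l<M$. Define the $\epsilon_l$ successively by $m_{l+1}(Y_l)=m_l(Y_l)$. Then

$$\frac{m_{l+1}(x)}{m_l(x)}=e^{(X_{l+1}-X_l)(x-Y_l)}\qquad(0\le l<M). \tag{4.7}$$

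Since $X_l<X_{l+1}<Y_l$, we have $\epsilon_1\ge\dots\ge\epsilon_M$. By (4.6) with $n=M$,

$$\log\frac{\epsilon_1}{s_M}\le\frac{L^2}2\big(\xi_M^2-\zeta_1^2+(\zeta_1-\xi_1)^2\big)+O(L).$$

The right side tends to $-\infty$ by (4.5). Thus Lemma 4.3 applies to $X_1,\dots,X_M$.

For $n>M$ and $l\ge1$, (4.6) and (4.7) give $m_l(X_n)=o(s_n)$. Hence the mark $X_n$ is unchanged.

Now consider $Z_l$. By (4.7), each ratio $m_i(Z_l)/m_l(Z_l)$ with $i\ne l$ has a limit. This limit is zero if $i=0$ or $\xi_i\ne\xi_l$. In the remaining cases it is as small as we wish when the offsets are far enough apart. All surviving terms have the same rate $d_l$ in (4.3), so (4.2) gives the conclusion. ∎

### 4.3. Every antiperiodic profile can be attained

Fix $f_0$ as in Proposition 4.2. Call a list $(\phi_1,\dots,\phi_N)$ of continuous functions *attainable* if the following holds for every $\varepsilon>0. Some stage, with $f-f_0$ odd, has adjacent marks $X_1<\dots<X_N$ of rate $1$ whose profiles are uniformly within $\varepsilon$ of the $\phi_i$.

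Attainability is preserved by uniform limits and by multiplication of the entries by positive constants. Any common rate can replace the rate $1$. Since the maps $T_k$ are continuous, the errors in the profiles stay arbitrarily small through finitely many applications of Lemmas 4.4 and 4.5. We omit them from the formulas.

**Lemma 4.6.** *Let $(\phi_1,\dots,\phi_N)$ be an attainable list of non-zero functions. Let $1\le M<N$ and $k>0$. Put $S_i=\operatorname{sgn}G\phi_i$ and*

$$\chi_i=T_k(GS_i)\quad(i\le M),\qquad\chi_i=GS_i\quad(i>M).$$

1. *Every non-zero combination of the $\chi_i$ with non-negative coefficients is attainable.*
2. *If $N=2$ and $0<c_1<\dots<c_n$, the list $(\chi_2+c_l\chi_1)_{l=1}^n$ is attainable, provided its entries are non-zero.*

*Proof.* Fix $b\in(0,1)$, and let $\xi$ be the depth of the given marks. Transfer all of them by Lemma 4.5, with $\zeta_i=\xi+1-b$ for $i\le M$ and $\zeta_i=\xi+1$ for $i>M$. In the new stage, the first group has depth and rate $1-b$, and profiles $T_{1-b}\phi_i$. The second group has depth and rate $1$, and profiles $T_1\phi_i$.

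Next, transfer the first group to positions of depth $1$ beyond the second group. Its rate becomes $b$, and its profiles become $T_{b/(1-b)}T_{1-b}\phi_i$. All the marks are now adjacent.

Apply Lemma 4.4 with $d=kb$. The functions combined in $\Psi$ are

$$T_{kb}T_1\phi_i\quad(i>M),\qquad T_kT_{b/(1-b)}T_{1-b}\phi_i\quad(i\le M).$$

Each $G\phi_i$ has finitely many zeros. By dominated convergence, these functions therefore tend to the $\chi_i$ as $b\to0$. Taking $t=0$ proves (1).

When $N=2$, the mark that produces $\chi_1$ has the larger offset. Its relative weight in $\Psi(t,\cdot)$ increases from $0$ to $\infty$ with $t$, which proves (2). ∎

**Proposition 4.7.** *Every $\phi\in\mathcal O$ is attainable.*

*Proof.* **Step 1: the cosine.** Let $\phi$ be the profile in Proposition 4.2. It is even. By Lemma 4.4, the operator $T_1=-G$ preserves attainability of single profiles. If $\phi$ has mean zero, positive multiples of $(-G)^n\phi$ tend to $\cos$ along one parity of $n$.

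Otherwise, along one parity of $n$, we obtain attainable profiles $\psi=1+\varepsilon(\cos+o(1))$ with $0\ne\varepsilon\to0$. Lemma 4.4 gives marks of depths and rates $1$ and $2$, with profiles $T_1\psi$ and $T_2\psi$. Transfer the first to depth $2$, beyond the second, and combine the two with $d=2$. This attains

$$T_1T_2\psi+T_2T_1T_1\psi=G^2(\psi^2)-G\big((G^2\psi)^2\big)=2\varepsilon\big(e^{-\tau}-e^{-3\tau/2}\big)(\cos+o(1)).$$

So $\cos$ or $-\cos$ is attainable in every case. Applying $T_1$, we see that both are. The last assertion of Lemma 4.4 then shows that the list $(\cos,\cos)$ is attainable.

**Step 2: a moving zero.** Apply Lemma 4.6(2) to this list with $k=1$. It attains the list

$$\phi_i=G\mathbf s-c_iG^2\mathbf s$$

for any increasing positive numbers $c_i$. Given $0<\eta_1<\dots<\eta_N<\pi/2$, choose $c_i=G^2\mathbf s(\eta_i)/G^3\mathbf s(\eta_i)$. By Lemma 3.3(1), these numbers increase, and $\operatorname{sgn}G\phi_i=\Sigma_{\eta_i}$ almost everywhere.

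**Step 3: both signs.** Take distinct $y_1,\dots,y_M\in(\eta^*,\pi/2)$. The numbers $\Xi(y_l)$ of Lemma 3.3(2) are distinct and smaller than $\eta^*$. Use Step 2 with the $2M$ numbers $\Xi(y_l)$ and $y_l$, arranged in increasing order.

For this list, the functions $\chi_i$ of Lemma 4.6 are $T_k(G\Sigma_{\Xi(y_l)})$ and $G\Sigma_{y_l}$. As $k\to0$, the former tend to $-G\Sigma_{y_l}$. By Lemma 4.6(1), the whole linear span of

$$\{G\Sigma_\eta:\eta^*<\eta<\pi/2\}$$

is therefore attainable.

This span is dense in $\mathcal O$. Indeed, suppose that an even antiperiodic measure $\nu$ annihilates it. Differentiating $\int\Sigma_\eta\,G\nu=0$ in $\eta$ gives $G\nu=0$ on $(\eta^*,\pi/2)$. By analyticity $G\nu=0$, so $\nu=0$. The Hahn–Banach theorem completes the proof. ∎

### 4.4. From one profile to a picture

*Proof of Theorem 4.1.* For fixed $K,\rho,X$, the left side of (1.1) is continuous in $f$, by Lemmas 3.1 and 3.2. This proves openness.

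For density, it suffices to approximate a function $f_0$ given by Proposition 4.2. Polynomials in $e^t$ and $\cos y$ are $C^j$-dense among pictures, and only odd harmonics are needed for antiperiodic pictures. Hence $e^{t^2/2}\Phi$ can be approximated in $C^j$ by a sum

$$\sum_{i=1}^Ne^{tt_i}G\nu_i(y),\qquad t_1<\dots<t_N, \tag{4.8}$$

with even trigonometric polynomials $\nu_i$.

In case (2) we take $\nu_i\in\mathcal O$. In case (1) we may assume that each $\nu_i$ has constant sign. To arrange this, write it as a difference of two positive trigonometric polynomials and perturb the exponent of one of them slightly.

Fix $1\le d_1<\dots<d_N\le2$. Starting from a mark of rate $1$ and profile $\phi$, perform three operations.

1. By Lemma 4.4 with $M=1$, obtain marks of depths and rates $d_i$, with profiles $T_{d_i}\phi$.
2. Transfer all of them to depth $3$, choosing the positions so that their offsets in the new stage are the $t_i$. Condition (4.5) holds because $d_1^2+4<6d_1$. By Lemma 4.5(1), the new marks have rates $3-d_i$ and profiles $\phi_i=T_{(3-d_i)/d_i}T_{d_i}\phi$.
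3. Combine these marks by Lemma 4.4, with $d=1$ and $b_i=1$.

With $k_i=1/(3-d_i)$, the limit in (4.4) is

$$\Psi(t,y)=\sum_ie^{tt_i}\,T_{k_i}\phi_i(y).$$

Lemma 3.4(1), applied to the exponents $d_i$ and then to each coordinate, shows that the lists $(\phi_i)_i$ obtained from $\phi\in\mathcal O$ are dense in $\mathcal O^N$.

In case (2), one more application of Lemma 3.4(1) makes $\Psi$ as close to (4.8) in $C^j$ as we wish. In case (1), use one-sided steps in the third operation. They replace $T_{k_i}\phi_i$ by $-G((\phi_i)_+^{k_i})$ when $\nu_i\le0$, and by $G((\phi_i)_-^{k_i})$ when $\nu_i\ge0$. Lemma 3.4(2) then gives the same conclusion.

In both cases $\Psi$ depends continuously on $\phi\in C(\mathbb T)$. Proposition 4.7 therefore supplies a suitable starting stage. By (4.4), the response functions of the final stage eventually satisfy (1.1), and they converge to $f_0$. In case (2), $f_0$ and all the added steps are odd. ∎

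**Corollary 4.8.** *Under the assumptions of Section 2.1, the following hold.*

1. *The regular functions that display a given picture with a given accuracy are dense in $\mathcal F_\alpha$.*
2. *Every function in a dense $G_\delta$ subset of $\mathcal F_\alpha$ displays every picture with every accuracy.*

*Both statements hold in $\mathcal F_\alpha^{\rm odd}$ for antiperiodic pictures.*

*Proof.* For (1), it suffices to show that regular functions are dense. Given $f\in\mathcal F$, put

$$u=(f'\mathbf 1_{[-n,n]})*\Gamma_{1/n},\qquad u_n(s)=u(s)+(1-u(s))e^{-ns^2}.$$

Then $u_n$ is analytic and integrable, and $0<u_n\le1=u_n(0)$. Also, $u_n\to f'$ in $L^1_{\rm loc}$. The primitives of the $u_n$ that vanish at $0$ are regular and converge to $f$. They are odd if $f$ is odd.

For (2), apply Baire's theorem to the accuracies $(n,1/n)$ and the pictures on $[0,n]\times\mathbb T$ that are polynomials in $t$ and $\cos y$ with rational coefficients. In the odd case, keep the antiperiodic ones. ∎

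**Corollary 4.9.** *Under the assumptions of Section 2.1, let $n$ be a positive odd integer and $\ell>0$. There is a regular odd response function for which $a_f(x_1,\cdot)$ has exactly $2n$ zeros per period, for all $x_1$ in an interval of length $\ell$ contained in $(\theta,\infty)$.*

*Proof.* Apply Corollary 4.8(1) to $\Phi=\cos(2\pi n\lambda x_2)$, with $j=1$ and $\varepsilon$ small. ∎

**Remark 4.10.** For $n\ge3$, this contradicts [15, Proposition 3.8] as stated. In the proof given there, the argument that excludes additional zeros treats only $x_1\le\theta$. The zeros of the cosine are always zeros of $a_f$ when $f$ is odd, by symmetry. This inclusion already prevents a pattern of vertical stripes only, so the conclusion of [15, Proposition 4.8] is unaffected.

## 5. A lower bound on the distance to the stimulus

The next result shows that complicated pictures must lie far from the stimulus, whatever the response function.

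**Theorem 5.1.** *Under the assumptions of Section 2.1, there is a constant $C$, independent of $f\in\mathcal F_\alpha$, with the following property. If $a_f\not\equiv0$ on $\{x_1>\theta\}$, then on some horizontal line $a_f$ has at most $C(1+X)^2$ zeros in $(\theta,\theta+X)$, for every $X>0$.*

*In particular, if $a_f$ is alternately positive and negative on $N+1$ vertical lines in $\{\theta<x_1<\theta+X\}$, then $X\ge\sqrt{N/C}-1$.*

*Proof.* Put

$$\|u\|_*=\sup_{x_0}\iint e^{-\gamma|x-x_0|}|u|\,dx\,dy,\qquad b_f=\langle f(\cos)\rangle.$$

We have $\|Wu\|_*\le q\|u\|_*$ and $|F-f(I)|\le|WF|$. Therefore

$$(1-q)\|F\|_*\le\|f(I)\|_*\le C\int_{\mathbb T}|f(\cos y)|\,dy\le Cb_f.$$

The last step is Chebyshev's integral inequality on each quarter period, and uses the monotonicity of $f$. Under the hypothesis, $F\ne0$, so $b_f>0$. Since $\mathcal M_F\le C\|F\|_*$, Lemma 3.2 gives

$$|WF(z,y)|\le Cb_f\,e^{(\operatorname{Im}z)^2/2\sigma^2}\qquad(z\in\mathbb C,\ y\in\mathbb T). \tag{5.1}$$

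We claim that $\max_{[0,1]\times\mathbb T}|WF|\ge cb_f$, with $c$ independent of $f$. Otherwise, along a sequence of response functions, $WF/b_f\to0$ on $[0,1]\times\mathbb T$. By (5.1) and Vitali's theorem, this convergence holds pointwise and boundedly on $\mathbb R\times\mathbb T$. The same is then true of $(F-f(I))/b_f$, and hence of $Wf(I)/b_f$.

The first harmonic of $Wf(I)/b_f$ is the fixed function $w_1*H(-\,\cdot)$. Its derivative is $-w_1\not\equiv0$. This contradiction proves the claim.

Choose $(x_0,y_0)\in[0,1]\times\mathbb T$ with $|WF(x_0,y_0)|\ge cb_f$. By (5.1) and Jensen's formula, $WF(\cdot,y_0)$ has at most $C(1+r^2)$ zeros in $|z-x_0|\le r$. Since $a_f=WF$ for $x>0$, the theorem follows. ∎

## 6. Concluding remarks and discussion

For general monotone response functions, the symmetries identified in [15] describe exactly which smooth pictures can be displayed with arbitrary accuracy. Boundedness, analyticity, strict monotonicity and weak coupling add no further restriction. Nor does locally uniform closeness to a linear or clipped linear function, such as those studied in [15]. A description of the possible zero sets must therefore use further hypotheses on $f$, or restrict the distance or the amplitude.

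Our perturbations are not small in the Lipschitz norm, and we do not obtain sigmoids with a single inflection point. The picture is prescribed on a strip of finite width, where the output has amplitude at most $Ce^{-cX}$. The results thus concern the sign-based criterion of reproducibility, and make no claim that these pictures could be perceived.

We have not estimated the distance at which the construction places a picture. It remains open whether the order $\sqrt N$ in Theorem 5.1 is attained, and which pictures can be displayed by sigmoids with a single inflection point.

## Appendix A. Proof of Proposition 4.2

The difficulty is to ensure that the first harmonic survives at the edge of the active region. We first add a small linear term to the response function, which makes the first harmonic dominate the higher ones. We then restore a dead zone at a suitable threshold.

Besides Phragmén–Lindelöf and the two-constants theorem, we use Cartan's minimum modulus estimate [9, Lecture 11]:

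> Let $h$ be holomorphic on $|z|\le2er$ with $h(0)=1$, and let $0<\eta<1$. Then $\log|h|\ge-C_\eta\log\max_{|z|\le2er}|h|$ on $|z|\le r$, outside discs whose radii sum to at most $\eta r$.

Write $\operatorname{cl}_b(s)=\max(-b,\min(s,b))$ and $\hat u(z)=\int u(x)e^{zx}dx$.

**Step 1: a dead zone.** For small $b\in(0,1)$, the function

$$g=\big((1-b)f_*+b\operatorname{id}\big)\circ(\operatorname{id}-\operatorname{cl}_b)\in\mathcal F$$

is close to $f_*$ and vanishes exactly on $[-b,b]$. It is odd if $f_*$ is odd. By Lemma 3.1, there is $R_0>0$ such that $g(a_f)=0$ on $\{x\ge R_0\}$ for every $f\in\mathcal F$.

Put $S^0=g(a_g)$. We claim that $\langle S^0\rangle\not\equiv0$. Otherwise $\int S^0I\,dy=0$ for all $x$. Since $g(s)^2\le sg(s)$, Young's inequality would give

$$\iint e^{-\gamma|x|}(S^0)^2\le\iint e^{-\gamma|x|}S^0\,WS^0\le q\iint e^{-\gamma|x|}(S^0)^2.$$

Then $S^0=0$, $a_g=I$ and $g(I)=0$, which contradicts $b<1$.

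**Step 2: a small slope.** The function $E(z)=e^{-R_0z}\widehat{\langle S^0\rangle}(z)$ is holomorphic, bounded and not identically zero on $\operatorname{Re}z\ge1$. By Phragmén–Lindelöf, it cannot decay faster than every exponential on the real axis. Hence $|E(\rho_n)|\ge e^{-C\rho_n}$ for some sequence $\rho_n\to\infty$.

Apply Cartan's estimate to $E(\rho_n+\cdot)/E(\rho_n)$, with $r=2$ and $\eta=1/8$. It gives $\rho\in[\rho_n,\rho_n+1]$ such that

$$|E|\ge e^{-C\rho}\quad\text{on }\rho+i[0,1].$$

From now on, $\rho\to\infty$ through such values.

For $\vartheta\in[\pi/(2\rho),3\pi/(2\rho)]$, the formula for $w_1$ gives

$$\hat w_1(\rho+i\vartheta)=-\mu\alpha\kappa\,e^{(\rho^2-\tau)/2}\big(e^{i\rho\vartheta}+o(1)\big).$$

By the intermediate value theorem, this is real and positive at some $z=\rho+i\vartheta$. Put $\beta=1/\hat w_1(z)$. Then

$$\beta\hat w_1(z)=1,\qquad\beta\mu\alpha\kappa\,e^{\rho^2/2}\to e^{\tau/2}. \tag{A.1}$$

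Let $f_\beta=(1-\beta)g+\beta\operatorname{id}\in\mathcal F$. In Steps 2–5, write

$$a=a_{f_\beta},\qquad A=\langle a\rangle,\qquad S=(1-\beta)g(a),\qquad F=S+\beta a.$$

By Lemma 3.1, $\|S-S^0\|_\infty=O(\beta)$. Both functions vanish for $x\ge R_0$, and $\beta=O(e^{-\rho^2/2})$. It follows that

$$\big|\widehat{\langle S\rangle}(z)\big|\ge e^{-C\rho}. \tag{A.2}$$

**Step 3: upper bounds.** Put $\rho_\pm=\rho\pm\tau/\rho$ and

$$\|u\|_\pm=\sup_xe^{\rho_\pm x}\|u(x,\cdot)\|_{L^2(\mathbb T)}.$$

The norm of $\beta W$ for $\|\cdot\|_-$ is at most

$$\beta\mu\alpha\big(e^{\sigma^2\rho_-^2/2}+\kappa e^{\rho_-^2/2}\big).$$

On functions with $u=u^\perp$, its norm for $\|\cdot\|_+$ is at most

$$\beta\mu\alpha\big(e^{\sigma^2\rho_+^2/2}+\kappa e^{\rho_+^2/2-2\tau}\big).$$

By (A.1), both bounds tend to $e^{-\tau/2}<1$. The Neumann series for $F=S+\beta I+\beta WF$ therefore gives $\|F\|_-+\|F^\perp\|_+\le e^{C\rho}$. By Lemma 3.2, for real $x$ and real $x'$ with $|x'|\le1$,

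$$\beta|WF(x+ix',y)|\le e^{C\rho-\rho_-x},\qquad\beta|a^\perp(x,y)|\le e^{C\rho-\rho_+x}. \tag{A.3}$$

In particular, $U(x):=\beta e^{\rho x}A(x)$ satisfies $|U(x)|\le e^{C\rho+\tau x/\rho}$ on $\mathbb R$.

**Step 4: dominance of the first harmonic over the higher ones.** Let $Y=D\rho^2$, where $D\ge1$ will be fixed below. Until then, the constants do not depend on $D$. We have

$$A-\beta w_1*A=H(-\,\cdot)+w_1*\langle S\rangle.$$

Multiply by $\beta e^{zx}$ and integrate over $x<Y$. Using (A.1), we get

$$\beta\int A(x)e^{zx}k(Y-x)\,dx=\widehat{\langle S\rangle}(z)+O(\beta),$$

where

$$k(v)=\mathbf 1_{\{v>0\}}-\beta\int_{-\infty}^vw_1(x)e^{zx}dx.$$

Again by (A.1), $|k(v)|\le C\int_{|x|\ge|v|}e^{-(x-\rho)^2/2}dx$. Hence $\int|k(v)|e^{3\tau|v|/\rho}dv\le C\rho$. With (A.2), this yields

$$V:=\sup_x|U(x)|e^{-3\tau|x-Y|/\rho}\ge e^{-C\rho}.$$

Outside $[Y/2,2Y]$ we have $x-3|x-Y|\le-Y$. There, the expression under the supremum is at most $e^{C\rho-\tau D\rho}$. For large $D$, the supremum is thus attained at some $X\in[Y/2,2Y]$. This choice of $X$ is an instance of the method of Pólya peaks. With $s=|A(X)|$, we obtain

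$$s\ge\beta^{-1}e^{-\rho X-C\rho},\qquad|A(X+t)|\le se^{-\rho t+3\tau|t|/\rho}\quad(t\in\mathbb R). \tag{A.4}$$

By (A.3) and (A.4), $|a^\perp(X+t,y)|\le se^{-\rho t}e^{(C-\tau D/2)\rho-\tau t/\rho}$. Fix $D$ so large that

$$a^\perp(X+t,y)=o(se^{-\rho t})\quad\text{locally uniformly in }t. \tag{A.5}$$

The same estimates give, with a constant that now depends on $D$,

$$|WF(X+t+ix',y)|\le se^{C\rho-\rho_-t}\qquad(t\in\mathbb R,\ |x'|\le1). \tag{A.6}$$

For $x>0$ we have $A=w_1*(\langle S\rangle+\beta A)$, and the right side is entire. For $t$ in a compact subset of $|\operatorname{Im}t|<1$, (A.1) and (A.4) bound its value at $X+t$ by

$$Ce^{-X^2/4}+C\beta s\int e^{-v^2/2-\rho(\operatorname{Re}t-v)+3\tau|\operatorname{Re}t-v|/\rho}dv\le Cse^{-\rho\operatorname{Re}t}.$$

By Montel's theorem, along a subsequence,

$$e^{\rho t}A(X+t)/s\to h(t)\quad\text{locally uniformly}, \tag{A.7}$$

where $h$ is holomorphic in this strip and $|h(0)|=1$.

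**Step 5: choice of the threshold.** The mean of $a$ may be much larger than $A$. We must therefore choose a threshold whose last crossing avoids the zeros of $h$. For $t\ge0$, put

$$\Lambda_\rho(t)=\frac1\rho\log\Big(\frac1s\sup_{x\ge X+t,\ y\in\mathbb T}|a(x,y)|\Big).$$

These functions are non-increasing, and (A.6) gives $\Lambda_\rho(t)\le C-t/2$. Since $h$ has isolated zeros, (A.7) gives $\liminf\Lambda_\rho(t)\ge-t$.

They are also locally equicontinuous for large $\rho$. Indeed, $WF(X+t+\cdot,y)$ is bounded by $se^{C\rho}$ on the unit disc and by $se^{\rho\Lambda_\rho(t)}$ on $[0,1)$. The two-constants theorem in the slit disc gives, locally uniformly in $t$,

$$0\le\Lambda_\rho(t-v)-\Lambda_\rho(t)\le C\sup_{0<v'\le v}\varpi(v')\qquad(0<v<1,\ v\le t).$$

Here $\varpi(v')$ is the harmonic measure of the unit circle at $-v'$ in the slit disc. It tends to zero with $v'$.

Along a subsequence, $\Lambda_\rho$ therefore converges locally uniformly to a continuous function $\Lambda$. Choose $v_0<0$ outside the countable set $\Lambda(\{t\ge0:h(t)=0\})$, and put

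$$\delta=se^{v_0\rho},\qquad f_0=f_\beta-\beta\operatorname{cl}_\delta.$$

For large $\rho$, the function $f_0$ belongs to $\mathcal F$, is close to $g$, and vanishes exactly on $[-\delta,\delta]$. It is odd if $f_*$ is odd. Lemma 3.1 gives $\|a_{f_0}-a\|_\infty=O(\beta\delta)$.

Let

$$P=X+t_\rho=\sup\{x:\max_y|a_{f_0}(x,y)|>\delta\}.$$

This number is finite by Lemma 3.1, and $t_\rho>0$ because $\delta=o(s)$. The supremum of $|a_{f_0}|$ over $x\ge P$ equals $\delta$, so $\Lambda_\rho(t_\rho)\to v_0$. Thus $t_\rho$ is bounded. By the choice of $v_0$, a subsequence converges to a point where $h\ne0$. From (A.5), (A.7) and $\beta=O(e^{-\rho^2/2})$, we conclude that

$$a_{f_0}(P,y)=\text{constant}+A(P)\big(\cos y+o(1)\big).$$

Fix a large $\rho$, and put $\varsigma=\operatorname{sgn}A(P)$ and $F_0=f_0(a_{f_0})$. On the line $x=P$, a point where $a_{f_0}=\delta$ is a maximum, so $\varsigma\cos y>1/2$ there. A point where $a_{f_0}=-\delta$ is a minimum, so $\varsigma\cos y<-1/2$ there. By continuity and compactness,

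$$\varsigma F_0\cos y\ge\tfrac12|F_0|\quad\text{for $x$ near }P. \tag{A.8}$$

Moreover, $F_0$ vanishes for $x\ge P$, and it does not vanish identically on any strip $P-\epsilon<x<P$.

**Step 6: the mark.** Keep $f_0$ fixed and let $L\to\infty$. By Lemma 3.1, $(f_0,\delta,P+L/2,L)$ is a stage. Put $X_0=P+L$ and $s_0=\mathcal M_{F_0}(X_0)$.

For each $\epsilon>0$ we have $s_0\ge c_\epsilon e^{-(L+\epsilon/2)^2/2}$. For bounded $u$, the region $x\le P-\epsilon$ contributes $O(e^{-(L+\epsilon)^2/2})=o(s_0)$ to $\mathcal M_{F_0}(X_0+u/L)$. Hence the signed measures

$$s_0^{-1}e^{-(X_0-x)^2/2}F_0(x,y)\,dx\,dy,$$

which have total variation $1$, concentrate on $x=P$. A subsequence converges weakly to a measure $\nu$ on that circle. By (A.8), $|\int\cos y\,d\nu|\ge1/2$.

Finally, (2.1) gives

$$a_{f_0}(X_0+u/L,y)/s_0\to-c_0e^{-u}G\nu(y)$$

locally uniformly. Thus $X_0$ is a mark of rate $1$ whose profile has a non-zero first harmonic. ∎
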